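# The Bracketing Visits Are Not Enough: Minimax Rates for the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The likelihood of the Cox model with interval-censored data involves only the two visits that bracket each event. We show that discarding the other visits can change the rate of convergence. We assume a bounded number of visits, bounded marginal visit densities that overlap across covariate values, and a continuous baseline hazard bounded away from zero and infinity. The visits need not be separated, and their joint density need not be smooth. From the brackets, the minimax rate for the regression parameter is $n^{-1/4}$ up to a logarithmic factor, and a spline sieve estimator attains $n^{-1/4}$. The lower bound holds in every open subset of the model. Moreover, each estimator based on the brackets fails to be root-$n$ consistent at all fixed laws outside a set of first category. Recording the date of the first visit changes neither the likelihood nor the information bound, yet it permits uniformly valid root-$n$ inference.

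*Key words:* convergence rate, likelihood principle, minimax lower bound, mixed-case interval censoring, moment matching, sieve estimation

## 1. Introduction

When a disease can be detected only at clinic visits, its onset is known to fall between the last negative visit and the first positive one. We call this pair the *bracket*. If the visits are non-informative, the likelihood for the event-time distribution depends on the visit history only through the bracket. For this reason, interval-censored data are usually stored and analysed as one interval per subject.

Most regression methods start from this likelihood. Finkelstein (1986) used it for the Cox model. Huang (1996) proved efficiency of the maximum likelihood estimator with one visit per subject, and Huang & Wellner (1997) treated two visits. Zhang *et al.* (2010) obtained an efficient spline-based estimator, and Zeng *et al.* (2016) allowed a random number of visits and general transformation models. The results for several visits assume a positive minimum gap between visits and a smooth joint density. The recent likelihood ratio theory of Wu & Halabi (2026) also uses the resulting smoothness of the least favourable direction. Without covariates, close visits have been studied under a regular joint density, and there they are harmless or even helpful (Birgé, 1999; Geskus & Groeneboom, 1999; Groeneboom & Ketelaars, 2011). This suggests that the assumptions on the visits are technical, and that better proofs or better sieves would remove them.

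Our question comes from the two roles of the examination times $(U,V)$ in Zhang *et al.* (2010). They are introduced, and simulated, as the bracket taken from a longer sequence of visits. In the theory they are two visits independent of the event time, and both are always recorded. The two readings give the same likelihood. Do they allow the same accuracy?

In this article, we show that they do not. We drop separation and smoothness, and keep bounded marginal visit densities, an overlap condition and a continuous hazard between fixed positive bounds. With at most two visits per subject, or any larger fixed maximum, the minimax rate for the regression parameter from the brackets is $n^{-1/4}$ up to logarithms. With the date of the first visit added, root-$n$ estimation is possible. In the worst case, therefore, deleting a variable that does not appear in the likelihood roughly squares the required sample size. The lower bound covers every estimator computed from the brackets, and it has a version for fixed laws. It also holds for the survival function, so it applies to the estimator of Turnbull (1976).

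Two earlier results are closest in spirit. Ritov & Bickel (1990) showed that a finite information bound need not be attainable. Robins & Ritov (1997) showed that methods obeying the likelihood principle can fail where methods using *known* design probabilities succeed. Here the design is unknown to both methods, and the unknown baseline is a monotone function of one variable. Our lower bound uses priors with matching moments, an idea found in Lepski *et al.* (1999), Cai & Low (2011) and Wu & Yang (2019). The new ingredient is an arrangement of close visits in which the number of subjects under observation and the cumulative hazard can both increase without a detectable change in the brackets. The upper bounds use standard methods.

Section 2 gives the model and the two forms of the data. Section 3 describes an estimator for each form, and section 4 states the results. Section 5 discusses their scope. The proofs are in the appendices.

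## 2. Model and likelihood

Given a covariate $Z\in R^d$ with distribution $H$, the event time $T$ has distribution function

$$F(t\mid z)=1-\exp\{-e^{\theta'z}\Lambda(t)\},\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds .$$

A subject has a schedule of visits $U_1<\dots<U_N$ in $[1,2]$, where $N$ is random and $1\le N\le K$. The integer $K\ge2$ is fixed. Given $Z=z$, the schedule has an unknown law $G(\cdot\mid z)$ and is independent of $T$. This is the mixed-case model of Schick & Yu (2000).

Put $U_0=0$ and $U_{N+1}=\infty$. The bracket $(L,R)$ is the pair $(U_j,U_{j+1})$ with $U_j<T\le U_{j+1}$. We compare two i.i.d. samples of size $n$:

- the *bracket data* consist of $(L,R,Z)$ for each subject;
- the *augmented data* consist of $(L,R,Z,U_1)$ for each subject.

The augmented data are available even when follow-up ends at the first positive visit. For both samples, and for the complete visit history, the log-likelihood for $(\theta,\Lambda)$ is

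$$l_n(\theta,\Lambda)=\sum_{i=1}^n\log p_{\theta,\Lambda}(L_i,R_i,Z_i),\qquad p_{\theta,\Lambda}(u,v,z)=F(v\mid z)-F(u\mid z),\tag{1}$$

where $F(\infty\mid z)=1$. The scores for $(\theta,\Lambda)$ are functions of $(L,R,Z)$ and have mean zero given the schedule and $Z$. They are thus orthogonal to the scores for $G$ in each experiment. Hence the efficient information for $\theta$, in the sense of Bickel *et al.* (1993), is the same in all three.

## 3. Two estimation procedures

Fix $\lambda_*>1$ and a parameter set $\Theta\subset R^d$. Let $\mathcal L$ be the set of absolutely continuous functions on $[0,2]$ that vanish at zero and have derivative in $[1/\lambda_*,\lambda_*]$.

For the bracket data, let $\mathcal L_n$ consist of the linear splines in $\mathcal L$ on a fixed knot sequence with spacing at most $n^{-1/2}$. The sieve estimator $(\hat\theta_n,\hat\Lambda_n)$ maximizes (1) over $\Theta\times\mathcal L_n$.

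For the augmented data, we use only $Z$, $U_1$ and the indicator $I=1\{T\le U_1\}=1\{L=0\}$. Let $\psi(x)=1-\exp(-e^x)$ and split the sample into halves.

**S1** (pilot fit). On the first half, let $(\tilde\theta_n,\tilde\Lambda_n)$ minimize $\sum_i[I_i-\psi\{\theta'Z_i+\log\Lambda(U_{1i})\}]^2$ over $\Theta\times\mathcal L$.

**S2** (working responses). On the second half, compute

$$\tilde\zeta_i=\tilde\theta_n'Z_i+\log\tilde\Lambda_n(U_{1i}),\qquad Y_i=\tilde\zeta_i+\frac{I_i-\psi(\tilde\zeta_i)}{\dot\psi(\tilde\zeta_i)},\qquad \tilde\sigma_i^2=\frac{\psi(\tilde\zeta_i)\{1-\psi(\tilde\zeta_i)\}}{\dot\psi(\tilde\zeta_i)^2}.$$

**S3** (stratified regression). Stratify the second half by $U_1$, using $\lceil n^{2/3}\rceil$ equal subintervals of $[1,2]$. Let $Z_i^c$ be $Z_i$ minus its stratum mean, and put $S=\sum_i Z_i^cZ_i^{c\prime}$. Define

$$\check\theta_n=S^{-1}\sum_iZ_i^cY_i,\qquad \check V_n=S^{-1}\Big(\sum_i\tilde\sigma_i^2Z_i^cZ_i^{c\prime}\Big)S^{-1},$$

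with arbitrary values if $S$ is singular.

## 4. Asymptotic properties

Fix $H$ and constants $0<\nu_0<1<\nu_1$. Let $\mathcal P$ be the set of laws $P=(\theta,\lambda,G)$ described by the following conditions.

- (C1) $Z$ is bounded and $\operatorname{var}(Z)$ is non-singular.
- (C2) $\theta\in\Theta$, a compact convex set with non-empty interior.
- (C3) $\lambda$ is continuous on $[0,2]$ and $1/\lambda_*\le\lambda\le\lambda_*$.
- (C4) Given $Z$ and $N$, the schedule has a Lebesgue density. Given $Z$, the expected number of visits in a set is at most $\nu_1$ times its Lebesgue measure.
- (C5) There is a probability density $\nu$, which may depend on $P$, such that the density of $U_1$ given $Z=z$ is at least $\nu_0\nu$ for almost every $z$.

Condition (C5) says that subjects with different covariates are examined at overlapping times. We give $\mathcal P$ the metric

$$\|\theta-\theta^\dagger\|+\|\lambda-\lambda^\dagger\|_\infty+E\|G(\cdot\mid Z)-G^\dagger(\cdot\mid Z)\|_{TV}.$$

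The error of a baseline estimate $\Lambda_n$ is measured by

$$d_P(\Lambda_n,\Lambda)=\int\big|e^{-\Lambda_n(t)}-e^{-\Lambda(t)}\big|\,P(U_1\in dt).$$

Finally, put $\varepsilon_n=n^{-1/4}(\log n)^{-6}$.

**Theorem 1**

*Let $\mathcal U$ be a non-empty open subset of the model $\mathcal P$ defined by* (C1)–(C5). *For every $x>0$,*

$$\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{P\in\mathcal U}P(\|\theta_n-\theta\|>x\varepsilon_n)\ge\frac12,$$

*where the infimum is over all estimators based on the bracket data. The same bound holds for estimators of $\Lambda$ with error $d_P$, and it does so also in the model without covariates.*

The set $\mathcal U$ may be an arbitrarily small neighbourhood of a law with separated visits and smooth densities. The unfavourable laws in theorem 1 change with $n$, whereas the usual theory holds the law fixed. The next theorem shows that fixing the law does not remove the difficulty.

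**Theorem 2**

*The metric space $\mathcal P$ is complete. For any sequence of estimators based on the bracket data, the set of $P\in\mathcal P$ at which $\theta_n-\theta=O_p(\varepsilon_n)$ is of first category. In particular, its complement is dense. The same holds for the set where $d_P(\Lambda_n,\Lambda)=O_p(\varepsilon_n)$, with or without covariates.*

Thus no estimator computed from the brackets is root-$n$ consistent throughout $\mathcal P$. This includes non-parametric, sieve and penalized maximum likelihood, Bayes estimators and imputation methods, with any tuning chosen from the bracket data. The exponent $1/4$ is sharp.

**Theorem 3**

*Uniformly over $\mathcal P$,*

$$\|\hat\theta_n-\theta\|+d_P(\hat\Lambda_n,\Lambda)=O_p(n^{-1/4}).$$

*The same holds for the maximizer of* (1) *over $\Theta\times\mathcal L$.*

One additional date per subject restores the familiar rates.

**Theorem 4**

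*For the augmented data, along every sequence of laws in $\mathcal P$,*

$$\check V_n=O_p(n^{-1}),\qquad \check V_n^{-1/2}(\check\theta_n-\theta)\to N(0,\mathrm{Id})\ \text{ in distribution},$$

*and $d_P(\tilde\Lambda_n,\Lambda)=O_p(n^{-1/3})$.*

Wald regions based on $\check\theta_n$ therefore have diameter $O_p(n^{-1/2})$ and correct asymptotic coverage, uniformly over $\mathcal P$. This estimator ignores every test result after the first. Even so, at most laws in the sense of category, it attains a rate that maximum likelihood does not.

The gap between the two experiments persists under some smoothness of the hazard.

**Theorem 5**

*Let $0<\beta<1/2$, and let $\mathcal P_\beta$ consist of the laws in $\mathcal P$ with $|\lambda(t)-\lambda(t')|\le|t-t'|^\beta$ for all $t,t'\in[0,2]$. For estimators based on the bracket data,*

$$\liminf_{n\to\infty}\ \inf_{\theta_n}\ \sup_{P\in\mathcal P_\beta}P\{\|\theta_n-\theta\|>n^{-1/4-\beta/2}(\log n)^{-8}\}\ge\frac12 .$$

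The source of the exponent $1/4$ can be described informally. A subject with two visits a distance $\delta$ apart reports the earlier date if left-censored, and the later date if right-censored. Changing the frequency of such subjects over a time span $r$ alters the local ratio of left- to right-censored records by about $\delta/r$. This imitates a change of that size in $\Lambda$. A bounded hazard permits changes of size $r$, so the largest ambiguity is about $\delta^{1/2}$. The events that fall between close visits could resolve it. When $\delta$ is below $n^{-1/2}$, however, each location has too few of these events, and the construction in the appendices prevents them from being usefully pooled.

## 5. Concluding remarks

Reducing a visit history to a bracket preserves the likelihood and the information bound. Under (C1)–(C5), it does not preserve the attainable rate. The regularity assumptions of the existing efficiency theory therefore cannot all be removed by a better analysis of (1). The practical lesson is to keep the dates of negative visits, since they permit inference that needs neither separation nor smoothness of the visit process.

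The results have limits. The unfavourable visit laws are irregular at fine scales, and we do not claim that they are typical of clinical studies. The estimator $\check\theta_n$ is not claimed to be efficient. We have not determined the exact logarithmic factor in theorem 1, the sharp rate for smoother hazards, or the rate with an unbounded number of visits.

## Appendices

### Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $z$. We often suppress $z$.

For a finite measure on schedules, let $g_1(t)$ be the density of the first visit, $g_2(u,v)$ the intensity of pairs of consecutive visits, and $g_3(t)$ the density of the last visit. The induced measure of the bracket has densities

$$F(t)g_1(t),\qquad \{F(v)-F(u)\}g_2(u,v),\qquad \{1-F(t)\}g_3(t)\tag{2}$$

at $(0,t)$, $(u,v)$ and $(t,\infty)$. Its total mass equals that of the measure on schedules. For a function $e$ on $\{u<v\}$, write

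$$\operatorname{div}e(t)=\int e(t,v)\,dv-\int e(u,t)\,du .$$

Every visit ends one interval and starts another, so

$$g_1-g_3=\operatorname{div}g_2.\tag{3}$$

This is a differential form of the constant-sum property studied by Oller *et al.* (2004).

***Proof of theorem 1.*** We construct two priors on $\mathcal U$, called hypotheses $h=0$ and $h=1$. Their parameters differ by much more than $\varepsilon_n$, but their bracket samples are asymptotically indistinguishable. The construction uses lemmas 1 and 2 of appendix B.

*Step 1: a convenient centre.* We claim that $\mathcal U$ contains a law $(\theta_0,\lambda^\circ,G^\circ)$ with the following properties.

(a) The point $\theta_0$ is interior to $\Theta$, and the bounds in (C3)–(C5) hold with strictly better constants.

(b) On the time scale $\Lambda^\circ$, the visit window is divided into $J$ equal *grid intervals*, and the schedule densities are constant on products of these intervals. No two visits lie in the same or adjacent grid intervals, and no visit lies in the last one.

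For (a), take any law in $\mathcal U$. Move $\theta$ slightly towards an interior point and $\lambda$ slightly towards 1, and mix $G$ with a small proportion of single uniform visits.

For (b), discard schedules whose first visit is in the last grid interval, and renormalize. Replace every other schedule that violates the last sentence of (b) by its first visit. Then average the densities over products of grid intervals. As $J\to\infty$, the result converges to $G$ in the metric of $\mathcal P$. The first operation changes the constants in (C4) and (C5) by $O(1/J)$, and the second does not worsen them. Averaging preserves the constant in (C5). It changes the constant in (C4) by $o(1)$, because $\lambda^\circ$ is continuous and positive. This proves the claim.

Fix such a $J$ and work on the time scale $\Lambda^\circ$, where the central hazard is 1. Let $[\alpha_0,\alpha_1]$ be the union of all grid intervals except the last. Here $\alpha_0>0$, and the schedule densities are bounded uniformly in $z$. Fix small constants $\kappa,\gamma>0$, whose size depends on $\mathcal U$ and is settled in step 5.

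*Step 2: the hazards.* Let $m=\lceil\log n\rceil$, and take $a\asymp m^{-2}$ and $\xi\asymp\kappa m^{-3}$ from lemma 1. Divide $[\alpha_0,\alpha_1]$ into *stretches* of length $r$, each contained in a grid interval. Divide each stretch into an even number of *blocks* of length $\Delta$, and each block into $m$ *cells* of length $\delta=\Delta/m$. Choose

$$r\asymp n^{-1/4}m^{-5/2},\qquad \Delta\asymp n^{-1/2}m^{-1},$$

and put

$$\sigma=\frac{2\delta}{1+a},\qquad w=\frac{\sigma a}2\asymp n^{-1/2}m^{-4}.$$

A cell starting at $v$ has three *nodes*:

$$v,\qquad v'=v+\sigma(1-a)/2,\qquad v''=v'+\sigma a=v+\delta.$$

The *port* of a node $t$ is $[t,t+w]$. The *hole* before a node $t\ne\alpha_0$ is $(t-w,t)$. Let $\mathcal E$ be $[\alpha_0,\alpha_1+w]$ with the holes removed, and call its components *segments*. Each segment contains exactly one port, at its left end. The holes occupy a fraction $O(a)$ of each cell. The final port $[\alpha_1,\alpha_1+w]$ is counted with the last stretch.

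Call the stretches alternately *rising* and *falling*, starting with a rising one. Under hypothesis 1, blocks in rising stretches have type $+$ and the others have type $-$. Under hypothesis 0, the types are reversed. Each block $B$ independently receives a phase $\omega_B$, uniform on $\Omega_+$ or $\Omega_-$ according to its type. Lemma 1 then assigns numbers $f_j,k_j,q_j$, $j=1,2,3$, to each cell of the block.

Start with hazard 1. On each hole, add a signed tent function chosen so that, in every cell,

$$\Lambda_h(v')-\Lambda_h(v)=\sigma f_1,\qquad \Lambda_h(v'')-\Lambda_h(v')=\sigma f_2.\tag{4}$$

By lemma 1(ii), each tent has area at most $\sigma\kappa a=2\kappa w$, and hence height at most $4\kappa$. By lemma 1(iii), the increment of $\Lambda_h$ over a block is $\sigma\ell_+$ or $\sigma\ell_-$, whatever its phase. Put

$$A=\frac{r\sigma(\ell_+-\ell_-)}{2\Delta}\asymp\xi r\asymp\kappa\,n^{-1/4}m^{-11/2}.\tag{5}$$

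Under hypothesis 1 only, also subtract from the hazard a tent of area $A$ on $[0,\alpha_0]$.

Let $\bar\Lambda_h$ interpolate $\Lambda_h$ linearly between block boundaries and equal it outside $[\alpha_0,\alpha_1]$. This function is non-random, and $\|\Lambda_h-\bar\Lambda_h\|_\infty\le C\Delta$. The difference $\eta=\bar\Lambda_1-\bar\Lambda_0$ moves linearly from $-A$ to $A$ on a rising stretch, and back on a falling stretch. It is constant after $\alpha_1$.

The regression parameters are $\theta_0$ and $\theta_1=\theta_0+(\tau A,0,\dots,0)'$, where the constant $\tau>0$ is chosen in step 3. Let $\bar F_h$ be the distribution function corresponding to $(\theta_h,\bar\Lambda_h)$.

*Step 3: the long intervals.* Let $G^{\mathcal E}$ be the restriction of $G^\circ$ to schedules with all visits in $\mathcal E$. Its densities $g_j^{\mathcal E}$ are bounded functions, constant on grid intervals or their products, multiplied by $1_{\mathcal E}$ in each argument. Also $g_1^{\mathcal E}=\{1-O(a)\}g_1^\circ$ on $\mathcal E$. Add single-visit schedules with density

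$$s(t)=\gamma\{1+b\operatorname{sign}\eta(t)\}1_{\mathcal E}(t),$$

where $b\in[-1/2,1/2]$ will depend on the stretch and on $z$. Denote the resulting triple by $(g_1^*,g_2^*,g_3^*)$.

To keep (2) unchanged when $\bar F_0$ is replaced by $\bar F_1$, the triple must be multiplied by

$$\chi_1=\frac{\bar F_0}{\bar F_1},\qquad \chi_2(u,v)=\frac{\bar F_0(v)-\bar F_0(u)}{\bar F_1(v)-\bar F_1(u)},\qquad \chi_3=\frac{1-\bar F_0}{1-\bar F_1}.$$

On the relevant supports the denominators are bounded away from zero, so $\chi_j=1+O(A)$. The multiplication violates (3) by the amount

$$D=\chi_1g_1^*-\chi_3g_3^*-\operatorname{div}(\chi_2g_2^*).$$

The function $D$ vanishes off $\mathcal E$, and $|D|\le CA$. We now expand it.

Put $\varphi=e^{\theta_0'z}(1-\bar F_0)$. Then $\bar F_1-\bar F_0=\varphi\eta+O(\tau A+A^2)$. Up to errors of the same order, the three quantities $\chi_j-1$ equal

$$-\frac{\varphi\eta}{\bar F_0},\qquad \frac{\varphi(u)\eta(u)-\varphi(v)\eta(v)}{\bar F_0(v)-\bar F_0(u)},\qquad \frac{\varphi\eta}{1-\bar F_0}.$$

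On a stretch, $\eta$ is odd about the midpoint and $1_{\mathcal E}$ has period $\delta$. Hence, for any function $k$ that is bounded and Lipschitz on each grid interval,

$$\int_{\text{stretch}}k\,\eta\,1_{\mathcal E}=O(Ar^2+A\delta)=o(Ar).\tag{6}$$

Consequently, the terms of $D(t)$ in which $\eta$ is integrated over the other endpoint are $o(A)$. Using (3) for the triple $g_j^*$, we obtain on $\mathcal E$

$$D(t)=-\{c_1(t)s(t)+c_2(t)\}\eta(t)+O(\tau A)+o(A).\tag{7}$$

Here $c_1=\varphi/\{\bar F_0(1-\bar F_0)\}\ge c$ and $c_2\ge0$. Both functions are bounded and Lipschitz on each grid interval, uniformly in $n$ and $z$.

By (6) and (7), the integral of $D$ over a stretch is

$$-b\gamma\int_{\text{stretch}}c_1|\eta|1_{\mathcal E}+O(\tau Ar)+o(Ar).$$

It is an affine function of that stretch's $b$, and it does not involve the other stretches' values. If $\tau$ is small enough, it has opposite signs at $b=\pm1/2$. Choose $b$ to be its unique zero, which is a measurable function of $z$.

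Now $\Phi(t)=\int_{\alpha_0}^tD$ vanishes at both ends of every stretch, and $|\Phi|\le CAr$. Let $t_B$ be the left endpoint of block $B$. Integrating (7) from the nearer end of its stretch, and reducing $\tau$ if necessary, gives

$$\pm\Phi(t_B)\ge cA\operatorname{dist}(t_B,\text{ends of the stretch}),\tag{8}$$

with the plus sign on rising stretches and the minus sign on falling ones. Define

$$W_B=\frac{|\Phi(t_B)|+A\Delta}{\xi}.$$

By (5), (8) and a harmonic sum within each of the $O(1/r)$ stretches,

$$W_B\le Cr^2,\qquad \sum_B\frac1{W_B}\le\frac{C\xi m}{rA\Delta}\le\frac{Cm}{r^2\Delta}.\tag{9}$$

*Step 4: the short intervals.* We next construct densities $e_0,e_1\ge0$ of close pairs of visits such that $\operatorname{div}e_0$ does not depend on the phases and

$$\operatorname{div}e_1=\operatorname{div}e_0+D.\tag{10}$$

Fix an absolutely continuous law for $(X,X')$ on $[0,w]^2$ with uniform marginals and $|X-X'|\le n^{-2}$. For example, divide $[0,w]$ into short equal intervals, choose one at random, and draw two independent points from it. A *link* from node $t$ to node $t'$ is a multiple of the law of $(t+X,t'+X')$.

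In each cell of block $B$, place links

$$v\to v',\qquad v'\to v'',\qquad v\to v''$$

with masses $W_Bk_1$, $W_Bk_2$ and $W_Bk_3$. The *flow* across a hole is the total mass of the links that span it. By lemma 1(i), the flows across the two holes of a cell are $W_B(2+y)$ and $W_B(1+y)$, where $y=\xi$ for type $+$ and $y=0$ for type $-$. They do not depend on the phase. On a port, the divergence of the links equals the flow across the next hole minus the flow across the previous hole, divided by $w$; a missing hole has flow zero. This divergence is therefore non-random.

Consider a hole in $B$. The function $\Phi$ is constant on it. By (8), the flow under hypothesis 1 minus the flow under hypothesis 0 is

$$\pm\xi W_B=\Phi(t_B)+O(A\Delta)=\Phi(\text{hole})+O(A\Delta).$$

Under hypothesis 1, adjust the mass of the link that spans only this hole, so that the difference is exactly $\Phi(\text{hole})$. Since $k_j\ge a$, the relative size of the adjustment is at most

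$$\frac{CA\Delta}{aW_B}\le\frac{C\xi}{a}=o(1).\tag{11}$$

After these adjustments, the divergences of the links under the two hypotheses differ on a segment $\mathcal I$ by $w^{-1}(\int_{\mathcal I}D)1_{\text{port}}$. The remainder

$$\tilde D=D-w^{-1}\Big(\int_{\mathcal I}D\Big)1_{\text{port}}$$

has integral zero on $\mathcal I$, and $|\tilde D|\le CA\delta/w\le Cm^2A$. On pairs $u<v$ in $\mathcal I$, add the density

$$\frac1{m|\mathcal I|}+h\,\frac{\tilde D(u)-\tilde D(v)}{|\mathcal I|}=\frac{1+O(r)}{m|\mathcal I|},\tag{12}$$

where we used $m^3A=O(r)$. The term multiplying $h$ has divergence $\tilde D$.

Let $e_h$ be the sum of the links and (12). It is non-negative for large $n$, and (10) holds. Its two marginal densities vanish off $\mathcal E$ and are $O(r^2/w+1/m)=O(1/m)$.

*Step 5: the visit laws.* Write $d_0=\operatorname{div}e_0$, and define

$$\begin{aligned}
g_{1,0}&=g_1^*+\bar F_1d_0, & g_{2,0}&=g_2^*+e_0, & g_{3,0}&=g_3^*-(1-\bar F_1)d_0,\\
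g_{1,1}&=\chi_1g_{1,0}, & g_{2,1}&=\chi_2g_2^*+e_1, & g_{3,1}&=\chi_3g_{3,0}.
\end{aligned}$$

The first triple satisfies (3). So does the second, by (10) and the identity $\chi_1\bar F_1+\chi_3(1-\bar F_1)=1$.

Both triples come from measures on schedules with at most $K$ visits. To see this, start with $(1-CA)G^{\mathcal E}$. Add two-visit schedules with density $g_{2,h}-(1-CA)g_2^{\mathcal E}$, which is non-negative if $C$ is large enough. Then add single visits with the density required to make the first-visit density equal to $g_{1,h}$. That density is $s+o(1)>0$ on $\mathcal E$ and zero elsewhere. By (3), the last-visit density is then $g_{3,h}$.

Normalize for each $z$, and call the result $G_h$. The normalizing constant is $1+O(\gamma)+o(1)$, and the added schedules have visit intensity $O(\gamma)+o(1)$. Thus $G_h$ is within $O(\gamma)+o(1)$ of $G^\circ$, and the constants in (C4) and (C5) worsen by at most that amount. The hazards are continuous and within $O(\kappa)+o(1)$ of the central hazard. If $\kappa$ and $\gamma$ were chosen small enough, all the laws constructed belong to $\mathcal U$ for large $n$.

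*Step 6: comparison of the samples.* For each $z$, define a measure $Q_\omega$ on brackets as the sum of three parts:

1. the measure (2) formed from $\bar F_0$ and $(g_{1,0},g_2^*,g_{3,0})$;
2. the density $\varphi(u)(v-u)/(m|\mathcal I|)$ on pairs within each segment $\mathcal I$;
3. in each cell of each block $B$, the three links with masses $W_B\varphi(t_B)\sigma q_j$.

This is the same function of $\omega=(\omega_B)$ under both hypotheses. Its total mass is bounded away from zero, and it does not depend on $\omega$ because $q_1+q_2+q_3=1$.

Compare $Q_\omega$ with the actual bracket measure before normalization. On the first part, the ratio of densities is $1+O(\Delta)$, by the choice of the $\chi_j$. The second part has mass $O(\delta)$. There the ratio is $1+O(r)$, by (12) and because the hazard is 1 on segments.

For the third part, put $f_3=f_1+f_2$. By (4), an interval in the support of link $j$ has event probability $\varphi(t_B)\sigma f_j\{1+O(r)\}$. Since $k_jf_j=q_j$, the ratio is $1+O(r)$, apart from the adjustment (11). The mass of this part in block $B$ is $O(W_B\Delta)$.

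By (9) and (5), the squared Hellinger distance is therefore at most a constant times

$$\Delta^2+\delta r^2+r^4+\sum_BW_B\Delta\Big(\frac{A\Delta}{aW_B}\Big)^2
\le\Delta^2+\delta r^2+r^4+C\Delta^2\frac{m\xi^2}{a^2}=o(n^{-1}).$$

This bound is uniform in $z$, $\omega$ and $h$. Normalizing the two measures changes it by at most a constant factor. Hence, under either hypothesis, the law of the bracket sample is within $o(1)$ in total variation of the corresponding mixture of i.i.d. samples from $H(dz)$ times the normalized $Q_\omega$.

On the links of block $B$, the density of the normalized $Q_\omega$ is affine in $(\cos2\omega_B,\sin2\omega_B)$. Off the links it does not depend on $\omega$. The links of one block have probability at most $Cr^2\Delta\le Cn^{-1}m^{-6}$, and there are fewer than $n$ blocks. By lemma 2, the two mixtures are at total variation distance at most $n(Cm^{-6})^m\to0$.

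Every test between the hypotheses thus has error probabilities summing to at least $1-o(1)$. Since $\|\theta_1-\theta_0\|=\tau A$ and $A/\varepsilon_n\to\infty$, the bound for $\theta$ follows.

Under all the laws constructed, $U_1$ has density at least $\gamma/4$ on $\mathcal E$. For every pair of phase vectors, $\int_{\mathcal E}|e^{-\Lambda_1}-e^{-\Lambda_0}|\ge cA$. This gives the bound for $\Lambda$. Without covariates, the same proof applies with $\tau=0$. ∎

***Proof of theorem 2.*** Conditions (C2)–(C4) define a closed subset of a product of $R^d$, $C[0,2]$ and an $L_1$ space. Condition (C5) is also preserved under limits. Indeed, the densities $\nu$ are bounded by $\nu_1/\nu_0$, so a subsequence converges weakly to a density, and the inequality in (C5) passes to the limit. Thus $\mathcal P$ is complete.

For a positive integer $j$, let

$$\mathcal F_j=\{P:\ P(\|\theta_n-\theta\|>j\varepsilon_n)\le1/4\ \text{ for all }n\ge j+1\}.$$

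The bracket law is continuous in $P$ in total variation. Each probability in this display is therefore lower semicontinuous in $P$, and $\mathcal F_j$ is closed. By theorem 1, it has empty interior. Every law at which $\theta_n-\theta=O_p(\varepsilon_n)$ belongs to some $\mathcal F_j$, and Baire's theorem completes the argument. The loss $d_P(\Lambda_n,\Lambda)$ is continuous in $P$, uniformly in the non-negative function $\Lambda_n$, so the same proof applies to it. ∎

***Proof of theorem 3.*** We use the entropy method of van de Geer (1993) and Wong & Shen (1995). Let $(\theta_0,\Lambda_0)$ be the true value and put $p_0=p_{\theta_0,\Lambda_0}$. Define a measure $\mu$ by

$$\int k\,d\mu=E\sum_{j=0}^Nk(U_j,U_{j+1},Z).$$

Its mass is at most $K+1$. Each $p=p_{\theta,\Lambda}$ with $(\theta,\Lambda)\in\Theta\times\mathcal L$ is a probability density with respect to $\mu$, and $c\le p/p_0\le C$.

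Let $\mathsf h^2(p)=\int(\sqrt p-\sqrt{p_0})^2d\mu$ and $\zeta=\theta'Z+\log\Lambda(U_1)$. Keeping only the term $j=0$ gives $\mathsf h^2(p)\ge cE(\zeta-\zeta_0)^2$. By (C5),

$$E(\zeta-\zeta_0)^2\ge\nu_0(\theta-\theta_0)'\operatorname{var}(Z)(\theta-\theta_0).$$

It follows that

$$\|\theta-\theta_0\|+d_P(\Lambda,\Lambda_0)\le C\{E(\zeta-\zeta_0)^2\}^{1/2}\le C\mathsf h(p).\tag{13}$$

The functions in $\mathcal L$ are uniformly Lipschitz. Hence $\Theta\times\mathcal L$ is covered by $\exp(C\sqrt n)$ balls of radius $n^{-1/2}$ in the norm $\|\theta\|+\|\Lambda\|_\infty$. Take a ball containing a parameter with $\mathsf h^2(p)\ge x$, and let $\bar p$ be the supremum of the densities in that ball. Then $0\le\bar p-p\le Cn^{-1/2}$, so

$$\int\sqrt{\bar pp_0}\,d\mu\le\int\sqrt{pp_0}\,d\mu+C\int(\bar p-p)\,d\mu\le1-\frac x2+Cn^{-1/2}.$$

Markov's inequality for $\prod_i(\bar p/p_0)^{1/2}$ and a union bound give

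$$P\Big[\sup_{\mathsf h^2(p)\ge x}\{l_n(\theta,\Lambda)-l_n(\theta_0,\Lambda_0)\}\ge-\frac{nx}2\Big]\le\exp\Big(C\sqrt n-\frac{nx}4\Big).\tag{14}$$

The linear interpolant $\Lambda_{0,n}$ of $\Lambda_0$ belongs to $\mathcal L_n$, and

$$E\big|\log(p_{\theta_0,\Lambda_{0,n}}/p_0)\big|\le C\int|p_{\theta_0,\Lambda_{0,n}}-p_0|\,d\mu\le Cn^{-1/2}.$$

Both maximizers therefore have log-likelihood at least $l_n(\theta_0,\Lambda_0)-O_p(\sqrt n)$. Taking $x$ to be a large multiple of $n^{-1/2}$ in (14) yields $\mathsf h^2=O_p(n^{-1/2})$. Now apply (13). All constants are uniform over $\mathcal P$. ∎

***Proof of theorem 4.*** The regression functions in S1 form a class with sup-norm entropy at most $C/\epsilon$, and the responses are bounded. For such a class, least squares has $L_2(P)$ error $O_p(n^{-1/3})$, with constants independent of the design (van der Vaart & Wellner, 1996, theorem 3.4.1 and lemma 3.4.2). The index ranges over a fixed compact set, on which $\dot\psi$ is bounded below. Thus $\|\tilde\zeta-\zeta\|_{L_2(P)}=O_p(n^{-1/3})$, where $\zeta$ now denotes the true index. The first inequality in (13) gives the assertion about $\tilde\Lambda_n$.

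We next bound $S$ from below. By (C5), each pair $(Z,U_1)$ may be regarded as drawn from $H\times\nu$ with probability $\nu_0$. Removing the other subjects can only decrease the within-stratum scatter matrix. For the remaining subjects, that matrix is

$$\sum_i(Z_i-EZ)^{\otimes2}-\sum_jn_j(\bar Z_j-EZ)^{\otimes2},$$

where $n_j$ and $\bar Z_j$ are the stratum sizes and means. The second sum has expected trace $O(n^{2/3})$. Hence the smallest eigenvalue of $S$ exceeds $cn$ with probability tending to one. It follows that $\check V_n=O_p(n^{-1})$.

Condition on the first half of the sample and on all $(Z_i,U_{1i})$. A Taylor expansion gives

$$Y_i=\theta'Z_i+\log\Lambda(U_{1i})+\epsilon_i+O\{(\tilde\zeta_i-\zeta_i)^2\},\qquad \epsilon_i=\frac{I_i-\psi(\zeta_i)}{\dot\psi(\tilde\zeta_i)}.$$

Within a stratum, $\log\Lambda$ varies by $O(n^{-2/3})$ and the $Z_i^c$ sum to zero. Therefore

$$\check\theta_n-\theta=S^{-1}\sum_iZ_i^c\epsilon_i+O_p(n^{-2/3}).$$

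The $\epsilon_i$ are conditionally independent, centred and bounded. Their variances are bounded below and differ from $\tilde\sigma_i^2$ by $O(|\tilde\zeta_i-\zeta_i|)$, whose average is $o_p(1)$. The conditional Lindeberg theorem completes the proof. ∎

***Proof of theorem 5.*** Use the construction for theorem 1 with $\lambda^\circ\equiv1$ and $\kappa=cw^\beta$. The width $w$ does not depend on $\kappa$, and all the estimates in that proof are uniform as $\kappa$ decreases. The tents on the holes have width $w$, height at most $4\kappa$ and disjoint supports. The remaining tent has slope $O(A)$. For small $c$ and large $n$, the laws thus lie in $\mathcal P_\beta$. By (5), the regression parameters differ by a quantity of order $n^{-1/4-\beta/2}m^{-11/2-4\beta}$. Since $11/2+4\beta<8$, the result follows. ∎

### Appendix B: Two auxiliary lemmas

The first lemma supplies the two types of block. Type $+$ has both more flow and a larger cumulative hazard than type $-$. Nevertheless, the observable products $k_jf_j$ are the same functions of the phase for both types.

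Let $m\ge2$ and $0<\kappa<1$, and put

$$a=\frac1{100m^2},\qquad \xi=\frac{\kappa a}{100m},$$

$$\Omega_+=\Big\{\frac{\pi j}m:0\le j<m\Big\},\qquad \Omega_-=\Big\{\frac{\pi(j+1/2)}m:0\le j<m\Big\}.$$

For a phase $\omega$ and a cell $i\in\{1,\dots,m\}$, let $x=\frac14\sin^2(\omega+\pi i/m)$, and define

$$q_2=ax+(1+\kappa)^2a^2,\qquad q_1=\frac{1+x-q_2}2,\qquad q_3=\frac{1-x-q_2}2.$$

These numbers are positive, sum to one, and are affine in $(\cos2\omega,\sin2\omega)$.

**Lemma 1**

*Let $y=\xi$ and $\omega\in\Omega_+$ for type $+$, and let $y=0$ and $\omega\in\Omega_-$ for type $-$. In each cell there are $f_1,f_2>0$ and $k_1,k_2,k_3\in[a,2]$ such that, with $f_3=f_1+f_2$:*

(i) *$k_jf_j=q_j$ for $j=1,2,3$, while $k_1+k_3=2+y$ and $k_2+k_3=1+y$;*

(ii) *$|f_1-(1-a)/2|\le\kappa a$ and $|f_2-a|\le\kappa a$;*

(iii)* the sum $\ell_\pm$ of $f_3$ over the $m$ cells depends only on the type, and $\kappa a/4\le\ell_+-\ell_-\le\kappa a$.*

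*Proof.* Let $f_2=f(x,y)$ be the positive root of

$$(1+y)f^2+\{x+y(q_1+q_2)\}f=q_2,\tag{15}$$

and set

$$f_1=\frac{1-(1+y)f_2}{2+y},\qquad k_2=\frac{q_2}{f_2},\qquad k_1=1+k_2,\qquad k_3=1+y-k_2 .$$

Equation (15) says that $k_2-(1+y)f_2=x+y(q_1+q_2)$. Hence

$$(2+y)k_1f_1=1+x+y(q_1+q_2)-(1+y)q_2=(2+y)q_1.$$

Also $\sum_jk_jf_j=(2+y)f_1+(1+y)f_2=1$, so $k_3f_3=q_3$. This proves (i).

For $y=0$, the root lies in $[a,(1+\kappa)a]$, and it equals $(1+\kappa)a$ when $x=0$. Moreover,

$$x\{f(x,0)-a\}=(1+\kappa)^2a^2-f(x,0)^2\le3\kappa a^2.\tag{16}$$

Subtracting the two versions of (15) gives

$$0\le\{f(x,0)-f(x,y)\}\{f(x,0)+f(x,y)+x\}\le2yf(x,y),$$

so $0\le f(x,0)-f(x,y)\le y$. Thus $a-\xi\le f_2\le(1+\kappa)a$. This implies (ii) and $a\le k_2\le1/2$, and hence the bounds on all the $k_j$.

Changing $\omega$ within $\Omega_+$ or $\Omega_-$ permutes the values of $x$ cyclically. Therefore $\ell_\pm$ depends only on the type. Note that $f_3=(1+f_2)/(2+y)$.

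For type $-$, we have $\sum_i\csc^2(\omega+\pi i/m)=m^2$. By (16),

$$0\le\ell_--\frac{m(1+a)}2\le6\kappa a^2m^2=0.06\,\kappa a .$$

For type $+$, exactly one cell has $x=0$. Over the other cells, the squared cosecants sum to $(m^2-1)/3$. Hence

$$\kappa a-m\xi\le\sum_i(f_2-a)\le1.04\,\kappa a .$$

Replacing the denominator $2$ by $2+\xi$ lowers the sum of the $f_3$ by at most $m\xi/2$. It follows that

$$0.49\,\kappa a\le\ell_+-\frac{m(1+a)}2\le0.52\,\kappa a ,$$

which proves (iii). ∎

**Lemma 2**

*Let $Q_\omega$, $\omega=(\omega_1,\dots,\omega_M)$, be probability measures with densities relative to a common measure, and let $\mathcal X_1,\dots,\mathcal X_M$ be disjoint sets. Suppose that the density is affine in $(\cos2\omega_B,\sin2\omega_B)$ on $\mathcal X_B$, does not depend on the other phases there, and does not depend on $\omega$ outside these sets. Suppose also that $Q_\omega(\mathcal X_B)\le p$ for all $B$ and $\omega$. Take any two priors under which the phases are independent and each is uniform on $\Omega_+$ or $\Omega_-$. Then the corresponding mixtures of $Q_\omega^n$ are at total variation distance at most $M(np)^m$.*

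*Proof.* Let $n_B$ be the number of observations in $\mathcal X_B$. The sample density is the product of a factor free of $\omega$ and, for each $B$, a trigonometric polynomial in $2\omega_B$ of degree at most $n_B$. For $0<|j|<m$, the average of $\exp(2\mathrm ij\omega_B)$ is zero over both $\Omega_+$ and $\Omega_-$. The two mixture densities therefore coincide on the event that every $n_B$ is less than $m$. Under either mixture, the complement of this event has probability at most $M\binom nmp^m\le M(np)^m$. ∎
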